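# How Much of a Sensing Matrix Must Be Designed? Optimal-Order Weighting of Fixed Binary Masks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In compressed sensing, binary masks are often fixed before the dictionary is known, and only a left weighting of the measurements remains free. We determine how far such a weighting can replace the design of the masks. Let the sensing matrix have $m$ rows of independent fair bits, with $m$ large, and let $\Psi$ be any dictionary of $N$ unit atoms, where $m\le N\le e^m$. With high probability, some invertible weighting preserves all inner products of atoms up to $O(\sqrt{\log(2\|\Psi\|^2N/m)/m})$. If $k$ designed real rows are appended, $1\le k\le m$, the error becomes $O(\sqrt{\log(2N/k)/m})$ for every dictionary, and this also bounds the relative error of all pairwise distances. For $N\ge 40m$ and ambient dimension at least $5m$, no distribution of masks, choice of $k$ rows and weighting achieves a better worst-case order. The case $k=1$ is the classical Johnson–Lindenstrauss bound, and the case $k=m$ is the sharp bound recently proved by Jain for fully designed maps.

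**INDEX TERMS** Compressed sensing, coherence, binary sensing matrix, weighting, Johnson–Lindenstrauss lemma.

## I. INTRODUCTION

Compressed sensing (CS) recovers a signal $\Psi x\in\mathbb R^d$ with sparse coefficients $x\in\mathbb R^N$ from the data

$$A\Psi x=y. \tag{1}$$

Here $A\in\mathbb R^{m\times d}$ is the sensing matrix, and the dictionary $\Psi$ has unit columns $\psi_1,\dots,\psi_N$, called atoms [1]. Many recovery guarantees depend on the mutual coherence $\mu(A\Psi)$, the largest absolute inner product of two distinct normalized columns. One therefore wants the measurements to respect the geometry of the atoms.

*Definition 1:* The Gram distortion of a linear map $L$ on $\Psi$ is

$$\varepsilon_\Psi(L):=\max_{1\le i,j\le N}\big|\langle L\psi_i,L\psi_j\rangle-\langle\psi_i,\psi_j\rangle\big|. \tag{2}$$

If $\varepsilon=\varepsilon_\Psi(L)<1$, then $\mu(L\Psi)\le(\mu(\Psi)+\varepsilon)/(1-\varepsilon)$.

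Elad [2] and Duarte-Carvajalino and Sapiro [3] designed $A$ for a given dictionary. Shi and Qu [4] pointed out that this is impossible when the sampling process is fixed, and impractical when the masks must be binary. They kept the masks and multiplied (1) by an invertible matrix $W$ that drives the singular values together, continuing the work in [5]. Chen and Peng [6] studied the orthonormalization of the rows of random matrices. Tsiligianni et al. [7] and Sasmal et al. [8] considered more general left preconditioners for reducing coherence.

The limits of unrestricted design are known from dimension reduction. A scaled random sign matrix has distortion $O(\sqrt{\log N/m})$, by the Johnson–Lindenstrauss lemma [9]. Jain [10] recently proved the Larsen–Nelson conjecture: a linear map designed for the given points achieves $O(\sqrt{\log(2N/m)/m})$. This matches the lower bounds of Larsen and Nelson [11] and Alon and Klartag [12]. At a fixed ratio $N/m$, design thus removes the logarithm entirely. Jain's map is built by a random walk steered by the points, so its kernel depends on them. A weighting, in contrast, cannot shrink the kernel of the masks.

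The setting of [4] therefore raises a question that, to our knowledge, has not been considered. *Can weighting fixed binary masks do as well as designing the whole matrix, and if not, how many rows must be designed?*

In this paper, we answer it up to absolute constants, for large $m$ and $m\le N\le e^m$. Theorem 2 shows that weighting alone replaces $\log N$ by $\log(2\|\Psi\|^2N/m)$. No design is then needed to reach Jain's order for Gram distortion on any tight frame with $d\ge m$. Theorem 3 shows that, for arbitrary dictionaries and point sets, $k$ designed rows give $\log(2N/k)$. Theorem 4 proves that this is optimal in the worst case when $N\ge40m$ and $d\ge5m$. Our results strengthen the embedding theorem of [10]: its order is still attained when 99% of the rows are random binary masks drawn without knowledge of the points.

Several ideas come from earlier work. Błasiok and Tsourakakis [13] combined principal components with a random projection of the residual, without the weighting used here. Correcting a residual with fresh rows is Gross's golfing scheme [14], and summing errors over geometrically shrinking stages goes back to Spencer [15]. Lemma 1 smooths the projection of a Gaussian point onto a convex set used by Rothvoss [16]; its spectral-norm estimate is the main new tool. The lower bound adapts the Frobenius-norm argument of Larsen and Nelson [17].

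Section II collects definitions and two lemmas. Section III presents the weighting and the main theorems. Section IV gives an algorithm and an application to sparse recovery, and Section V concludes. The proofs are in the appendices.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $m_0$ is a sufficiently large absolute constant.

*Definition 2:* A *random mask matrix* has independent entries that are all uniform on $\{0,1\}$, all uniform on $\{-1,1\}$, or all standard Gaussian. In the last two cases it is called *centered*.

*Definition 3:* A finite family $\mathcal U$ of vectors of norm at most 1 is *$D$-admissible* if

$$|\mathcal U|\le D^2,\qquad \dim\operatorname{span}\mathcal U\le D,\qquad \Big\|\sum_{u\in\mathcal U}uu^T\Big\|\le D. \tag{3}$$

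For a square matrix $R$, put $\|R\|_{\mathcal U}=\max_{u\in\mathcal U}|u^TRu|$.

We use four standard facts. In them, $g$ and $g'$ are independent standard Gaussian vectors.

- **(F1)** *Gaussian concentration and the Poincaré inequality* [18]. If $f$ is $\lambda$-Lipschitz, then $\mathbb P(f(g)-\mathbb Ef(g)>z)\le e^{-z^2/2\lambda^2}$ for $z\ge0$, and $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$. In particular, $\|f(g)\|_{L^r}\le|\mathbb Ef(g)|+C\lambda\sqrt r$. The expected maximum of $M$ such functions exceeds their largest mean by at most $C\lambda\sqrt{\log M}$.
- **(F2)** *Dual Sudakov inequality* [19, Sec. 3.3]. For a seminorm $|\cdot|$ and $\varrho>0$, the Euclidean unit ball contains a $\varrho$-net $\mathcal N$ of itself with respect to $|\cdot|$ such that $\log|\mathcal N|\le C(\mathbb E|g|/\varrho)^2$.
- **(F3)** *Pisier's inequality* [20]. Let $f$ be a vector-valued Lipschitz $C^1$ map with $\mathbb Ef(g)=0$ and derivative $f'$. For every norm $\nu$, we have $\mathbb E\nu(f(g))\le\frac\pi2\mathbb E\nu(f'(g)g')$.
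- **(F4)** *Subgaussian estimates* [21]. Let $B$ be a centered mask matrix with $n\le D$ rows. Let $\|u\|\le1$, and let $P$ be an orthogonal projection of rank at most $D$. For $z\ge0$,
$$\mathbb P\big(|u^T(B^TB-nI)u|>C(\sqrt{nz}+z)\big)\le2e^{-z},$$
$$\mathbb P\big(\|BP\|>C(\sqrt D+z)\big)\le2e^{-z^2}.$$

The first lemma says that a Gaussian matrix can be made to satisfy $D^2$ rank-one constraints by a correction of small spectral norm.

*Lemma 1:* Let $n,d\le D$, and let $(u_\alpha)\subset\mathbb R^n$ and $(v_\alpha)\subset\mathbb R^d$ be $D$-admissible families with the same index set. Let $G$ be an $n\times d$ standard Gaussian matrix and let $t\ge0$. There is a matrix $H=H(G)$ such that

$$\max_\alpha|u_\alpha^T(G-H)v_\alpha|\le t+1,\qquad \mathbb E\|H\|\le Ce^{-t^2/24}\sqrt D. \tag{4}$$

The proof is in Appendix A.

The second lemma is a form of standard decoupling and contraction arguments [21]. It transfers Gaussian estimates to sign masks.

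*Lemma 2:* Let $B$ be an $n\times d$ centered mask matrix, and let $\Gamma,\Gamma'$ be independent $n\times d$ standard Gaussian matrices. For every seminorm $\Phi$ on $\mathbb R^{d\times d}$, every $r\ge1$ and all fixed square matrices $K_1,K_2,K_3$ of compatible sizes,

$$\|\Phi(B^TB-nI)\|_{L^r}\le2\pi\|\Phi(\Gamma^T\Gamma')\|_{L^r}, \tag{5}$$

$$\|\Phi(K_1\Gamma^TK_2\Gamma'K_3)\|_{L^r}\le\|K_1\|\|K_2\|\|K_3\|\,\|\Phi(\Gamma^T\Gamma')\|_{L^r}. \tag{6}$$

The proof is in Appendix B.

## III. A WEIGHTING METHOD AND ITS OPTIMALITY

We first construct the weighting for a centered mask matrix $A$ and an admissible family $\mathcal U$. Put

$$J=\lceil\log_2\log m\rceil,\qquad n_j=\lfloor2^{-j-1}m\rfloor.$$

Split the rows of $A$ into blocks $B_1,B_1',\dots,B_J,B_J',B_*$. The blocks $B_j$ and $B_j'$ have $n_j$ rows each, and $B_*$ has the remaining $n_*$ rows. Write $S_j=B_j^TB_j-n_jI$, and define $S_j'$ and $S_*$ in the same way. Starting from $H_0=0$, set

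$$Y_j=-n_j^{-2}B_jH_{j-1}B_j'^T, \tag{7a}$$

$$R_j=H_{j-1}+S_j+S_j'+B_j^TY_jB_j', \tag{7b}$$

$$X_j=\begin{pmatrix}I&Y_j/2\\Y_j^T/2&I\end{pmatrix}. \tag{7c}$$

For $j<J$, the matrix $H_j$ is chosen so that both $\|H_j\|$ and $\|R_j-H_j\|_{\mathcal U}$ are small, and we take $H_J=0$. Thus each pair of blocks cancels the excess error left by the preceding pair. For $X=\operatorname{diag}(X_1,\dots,X_J,I_{n_*})$, telescoping gives

$$u^T(A^TXA-mI)u=u^TS_*u+\sum_{j=1}^Ju^T(R_j-H_j)u. \tag{8}$$

*Theorem 1:* Let $m\ge m_0$ and $m\le D\le e^{3m}$. Let $\mathcal U\subset\mathbb R^d$ be $D$-admissible, and let $A\in\mathbb R^{m\times d}$ be a random mask matrix. With probability at least $1-1/m$, there is an invertible $W\in\mathbb R^{m\times m}$ such that

$$\max_{u\in\mathcal U}\big|\|WAu\|^2-\|u\|^2\big|\le C\sqrt{\frac{\log(2D/m)}m}. \tag{9}$$

For centered masks one may take $W=(X/m)^{1/2}$ with $\frac12I\preceq X\preceq\frac32I$.

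The proof is in Appendix C. We apply the theorem first with no designed rows.

*Theorem 2:* Let $m_0\le m\le N\le e^m$. Let $\Psi\in\mathbb R^{d\times N}$ be a dictionary, and let $A\in\mathbb R^{m\times d}$ be a random mask matrix. With probability at least $1-1/m$, there is an invertible $W$ such that

$$\varepsilon_\Psi(WA)\le C\sqrt{\frac{\log(2\|\Psi\|^2N/m)}m}. \tag{10}$$

Designed rows remove the dependence on $\|\Psi\|$.

*Theorem 3:* Let $m_0\le m\le N\le e^m$ and $1\le k\le\min(m,d)$, and let $x_0,\dots,x_N\in\mathbb R^d$. There is a matrix $T\in\mathbb R^{k\times d}$, depending only on the points, with the following property. For a random mask matrix $A\in\mathbb R^{m\times d}$, with probability at least $1-1/m$ there is an invertible $W$ such that $L=W\binom TA$ satisfies

$$\big|\|L(x_i-x_j)\|^2-\|x_i-x_j\|^2\big|\le C\sqrt{\frac{\log(2N/k)}m}\,\|x_i-x_j\|^2 \tag{11}$$

for all $i,j$. If the points are $0$ and the atoms of a dictionary $\Psi$, then also $\varepsilon_\Psi(L)\le C\sqrt{\log(2N/k)/m}$.

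Theorems 2 and 3 are proved in Appendix D. The next theorem gives the matching lower bounds, for masks with an arbitrary distribution.

*Theorem 4:* Let $d\ge5m$, and let $A\in\mathbb R^{m\times d}$ be any random matrix.

1. If $1\le k\le m$ and $40m\le N\le e^m$, there is a dictionary $\Psi$ with $N$ atoms for which, with probability at least $1/2$,
$$\inf_{T\in\mathbb R^{k\times d},\,W}\varepsilon_\Psi\Big(W\binom TA\Big)\ge c\sqrt{\frac{\log(2N/k)}m}. \tag{12}$$
2. If $6\le\Lambda\le m$, there is a dictionary $\Psi$ with between $5m$ and $6m$ atoms and $\|\Psi\|^2\le\Lambda$ for which, with probability at least $1/2$,
$$\inf_W\varepsilon_\Psi(WA)\ge c\sqrt{\frac{\log\Lambda}m}. \tag{13}$$

The proof is in Appendix E. In (12), both $T$ and $W$ may depend on $A$ and $\Psi$. By polarization, the same lower bound holds for the relative error in (11).

For example, fix $N/m\ge40$ and let $d\ge5m$. The worst-case error $O(m^{-1/2})$ is attainable if and only if a constant fraction of the rows is designed. With only $m^{0.99}$ designed rows, the optimal worst-case error is still of order $\sqrt{\log m/m}$.

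## IV. ALGORITHM AND APPLICATION

The recursion (7) is needed only for the analysis. The objective in (9) is convex in $W^TW$, so a weighting at least as good can be found by a semidefinite program.

**Algorithm 1** Weighting with $k$ designed rows

**Input:** points $x_0,\dots,x_N$, masks $A$, budget $k$.

1. Form the family $\mathcal V$ of normalized nonzero differences $x_i-x_j$, $i<j$.
2. Let the rows of $T$ be $k$ leading orthonormal eigenvectors of $\sum_{v\in\mathcal V}vv^T$. Put $Q=I-T^TT$ and $\mathcal U=(Qv)_{v\in\mathcal V}$.
3. Minimize $\|A^TZA-I\|_{\mathcal U}$ over $Z\succeq0$. Put $W_0=Z^{1/2}$, adding a small multiple of $I$ to $Z$ if it is singular.

**Output:** $T$ and $W=\begin{pmatrix}I&0\\-W_0AT^T&W_0\end{pmatrix}$.

Without designed rows, one performs only Step 3, with the family $\mathcal U$ of all vectors $(\psi_i\pm\psi_j)/2$.

As an application, let $m_0\le m\le d\le N\le e^m$ and let $\Psi$ be a tight frame. Then $\|\Psi\|^2=N/d\le N/m$, so with probability at least $1-1/m$ Theorem 2 gives

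$$\varepsilon_\Psi(WA)\le C\sqrt{\frac{\log(2N/m)}m} \tag{14}$$

using binary masks alone. Suppose that $\mu(\Psi)\le1/(8s)$ and $m\ge C_1s^2\log(2N/m)$, with $C_1$ large. Then $\varepsilon_\Psi(WA)\le1/(8s)$, and hence $\mu(WA\Psi)<1/(2s-1)$. By Tropp's theorem [22], orthogonal matching pursuit on the weighted system with normalized columns recovers every $s$-sparse $x$ in $s$ steps.

## V. CONCLUSION

For large $m$, $40m\le N\le e^m$, $d\ge5m$ and $1\le k\le m$, the best worst-case distortion obtainable from $m$ fixed rows, $k$ designed rows and a weighting has order $\sqrt{\log(2N/k)/m}$. Random binary masks attain it. For tight frames, the case $k=m$ of this bound is reached for Gram distortion without any designed row.

The constants have not been optimized, and we report no numerical experiments. The upper bounds use independent mask entries, so they do not cover the Toeplitz masks tested in [4], and the designed rows are real-valued. The lower bounds concern distortion rather than coherence itself, and they use coherent dictionaries. Extensions to Toeplitz masks and to binary designed rows remain open.

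## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* Put $p=e^{-t^2/2}$ and $Z_\alpha=u_\alpha v_\alpha^T$, so that $\|Z_\alpha\|_F\le1$. Inner products of matrices are Frobenius inner products.

*Step 1: construction.* On $(-t-1,t+1)$ define

$$\phi(x)=-\log(1-z)-z-z^2/2,\qquad z=(|x|-t)_+.$$

This function is even, convex and $C^2$, with $1+\phi''(x)=(1-z)^{-2}$. It tends to infinity at the endpoints. Let $F=F(G)$ be the unique minimizer of

$$\tfrac12\|F-G\|_F^2+\sum_\alpha\phi(\langle Z_\alpha,F\rangle).$$

Put $H=G-F$, $\xi_\alpha=\langle Z_\alpha,F\rangle$ and $h_\alpha=\phi''(\xi_\alpha)$. Since $|\xi_\alpha|<t+1$, the first bound in (4) holds. The maps $F$ and $H$ are odd, so $\mathbb EH=0$.

The optimality condition is $G=F+\sum_\alpha\phi'(\xi_\alpha)Z_\alpha$. By the inverse function theorem, $F$ is $C^1$ with derivative $(I+\mathcal K)^{-1}$, where

$$\mathcal KZ=\sum_\alpha h_\alpha\langle Z_\alpha,Z\rangle Z_\alpha.$$

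The derivative of $H$ is the self-adjoint operator $\mathcal H=\mathcal K(I+\mathcal K)^{-1}$. It satisfies $\mathcal H^2\preceq I$ and $\mathcal H^2\preceq\mathcal K$. Thus $H$ is 1-Lipschitz in the Frobenius norm, and

$$\|\mathcal H(ab^T)\|_F^2\le\sum_\alpha h_\alpha\langle a,u_\alpha\rangle^2\langle b,v_\alpha\rangle^2. \tag{15}$$

*Step 2: each $h_\alpha$ is small on average.* Let $Z=\nabla\xi_\alpha=(I+\mathcal K)^{-1}Z_\alpha$ and $\lambda=\langle Z_\alpha,Z\rangle$. Then $0\le\lambda\le\|Z\|_F$, and

$$\lambda=\|Z\|_F^2+\langle Z,\mathcal KZ\rangle\ge\|Z\|_F^2+h_\alpha\lambda^2\ge(1+h_\alpha)\lambda^2.$$

It follows that $\|Z\|_F^2\le\lambda\le1/(1+h_\alpha)$. Therefore

$$\theta_\alpha:=\int_0^{\xi_\alpha}\sqrt{1+\phi''(x)}\,dx$$

is an odd 1-Lipschitz function of $G$. Direct integration gives $h_\alpha=e^{2(|\theta_\alpha|-t)_+}-1$. By (F1), $\mathbb P(|\theta_\alpha|>t+z)\le2pe^{-z^2/2}$ for $z\ge0$. Integrating this tail yields

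$$\mathbb Eh_\alpha\le Cp,\qquad\mathbb Eh_\alpha^2\le Cp. \tag{16}$$

*Step 3: fixed directions.* Let $\|a\|\le1$. Apply the Poincaré inequality to each coordinate of $H^Ta$, and use (15), (16) and (3):

$$\mathbb E\|H^Ta\|^2\le\sum_i\mathbb E\|\mathcal H(ae_i^T)\|_F^2\le Cp\sum_\alpha\langle a,u_\alpha\rangle^2\le CpD. \tag{17}$$

In the same way, $\mathbb E\|Hb\|^2\le CpD$ for $\|b\|\le1$. Both $\|H^Ta\|$ and $\|Hb\|$ are 1-Lipschitz in $G$.

*Step 4: splitting the unit ball.* Put $\eta=p^{1/12}$ and $\varrho=D^{-1/4}/\eta$. Define the seminorm

$$|a|_u=\Big(\sum_\alpha\langle a,u_\alpha\rangle^8\Big)^{1/8},$$

and define $|b|_v$ likewise. There are at most $D^2$ indices, so $\mathbb E|g|_u\le(105D^2)^{1/8}\le2D^{1/4}$. By (F2), the unit ball has a $\varrho$-net $\mathcal N_u$ for $|\cdot|_u$ with $\log|\mathcal N_u|\le C\eta^2D$. Every unit vector is therefore $a'+a''$, with $a'\in\mathcal N_u$ and $a''$ in

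$$\Omega_u=\{a:\|a\|\le2,\ |a|_u\le\varrho\}.$$

Define $\mathcal N_v$ and $\Omega_v$ in the same way, and let $\nu(H)=\sup_{a\in\Omega_u,\,b\in\Omega_v}a^THb$. From $a^THb=a'^THb+a''^THb'+a''^THb''$ we get

$$\|H\|\le\max_{a'\in\mathcal N_u}\|H^Ta'\|+2\max_{b'\in\mathcal N_v}\|Hb'\|+\nu(H). \tag{18}$$

By (17) and (F1), each maximum has expectation at most $C(\sqrt p+\eta)\sqrt D\le C\eta\sqrt D$.

*Step 5: the remaining term.* Let $G'$ be an independent copy of $G$. By (F3), $\mathbb E\nu(H)\le\frac\pi2\mathbb E\nu(\mathcal HG')$. Condition on $G$, and write $h=(h_\alpha)$. For $a\in\Omega_u$ and $b\in\Omega_v$, the variable $a^T(\mathcal HG')b$ is a centered Gaussian. By (15) and Hölder's inequality, its variance is at most

$$\|h\|\,|a|_u^2|b|_v^2\le\|h\|\varrho^4.$$

Each of the symmetric convex bodies $\Omega_u,\Omega_v$ has a $\frac14$-net in its own norm with at most $9^D$ points. The supremum defining $\nu$ is at most twice the maximum of $|a^T(\cdot)b|$ over these nets. Hence

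$$\mathbb E_{G'}\nu(\mathcal HG')\le C\sqrt D\,\|h\|^{1/2}\varrho^2.$$

By (16), $\mathbb E\|h\|^{1/2}\le C(D^2p)^{1/4}$. Thus

$$\mathbb E\nu(H)\le C\sqrt D\,p^{1/4}\eta^{-2}=C\eta\sqrt D.$$

Since $\eta=e^{-t^2/24}$, inequality (18) completes the proof. ∎

## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* Let $B'$ be an independent copy of $B$, and put $S=B^TB-nI$.

In the Gaussian case, $S=\mathbb E[B^TB-B'^TB'\mid B]$. With $\Gamma=(B+B')/\sqrt2$ and $\Gamma'=(B-B')/\sqrt2$, we have $B^TB-B'^TB'=\Gamma^T\Gamma'+\Gamma'^T\Gamma$. Jensen's inequality gives (5) with constant 2.

In the sign case, $S$ has zero diagonal. Let $\Delta$ be a diagonal matrix of independent fair bits. Then $S=4\,\mathbb E_\Delta[\Delta B^TB(I-\Delta)]$. For fixed $\Delta$, the matrix in brackets has the law of $\Delta B^TB'(I-\Delta)$. This is the conditional expectation of $B^TB'$ given $B\Delta$ and $B'(I-\Delta)$. Hence $\|\Phi(S)\|_{L^r}\le4\|\Phi(B^TB')\|_{L^r}$.

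Now realize $B$ and $B'$ as the entrywise signs of $\Gamma$ and $\Gamma'$. Then $B^TB'=\frac\pi2\mathbb E[\Gamma^T\Gamma'\mid B,B']$, and (5) follows.

For (6), rescale so that each $\|K_i\|\le1$. Each $K_i$ is then a convex combination of orthogonal matrices. For orthogonal $O_1,O_2,O_3$, the matrix $O_1\Gamma^TO_2\Gamma'O_3$ has the law of $\Gamma^T\Gamma'$. The triangle inequality finishes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM 1

*Proof:* In Steps 1–4, $A$ is centered. We show that, with probability at least $1-m^{-2}$, some $X$ with $\frac12I\preceq X\preceq\frac32I$ satisfies

$$\|A^TXA-mI\|_{\mathcal U}\le C\sqrt{m\log(2D/m)}. \tag{19}$$

*Step 1: setup.* If $D\ge m^{1.1}$, take $X=I$. We have $\log D\le11\log(D/m)$ and $\log D\le3m$, so (19) follows from (F4) with $z=5\log D$ and a union bound.

From now on let $D<m^{1.1}$, and put $r=\log m$. For large $m$, the block sizes satisfy

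$$n_j\ge\frac m{5\log m},\qquad n_{j+1}\ge\frac{n_j}3,\qquad n_J,n_*\le\frac{2m}{\log m}.$$

Let $P$ be the orthogonal projection onto $\operatorname{span}\mathcal U$. For a constant $\delta\in(0,1)$ to be chosen, put

$$\beta_j=\frac{\delta n_j^2}D,\qquad\tau_j=\sqrt{n_j\log\frac{2D}{\delta n_j}}.$$

Define the seminorms

$$\Phi_j(R)=\min_{H=PHP}\Big(\frac{\|R-H\|_{\mathcal U}}{\tau_j}+\frac{\|H\|}{\beta_j}\Big)\quad(j<J),\qquad\Phi_J(R)=\frac{\|R\|_{\mathcal U}}{\sqrt m}.$$

In (7), for $j<J$, we take $H_j$ to be the minimizer of least Frobenius norm for $R=R_j$.

*Step 2: a Gaussian estimate.* Fix $j$ and write $n=n_j$. We claim that, for independent $n\times d$ standard Gaussian matrices and all $m$ large in terms of $\delta$,

$$\|\Phi_j(\Gamma^T\Gamma')\|_{L^r}\le C_1, \tag{20}$$

where $C_1$ does not depend on $\delta$.

Since $\Phi_j(R)=\Phi_j(PRP)$, we may work in $\operatorname{span}\mathcal U$ and assume in this step that $P=I$ and $d\le D$. Let

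$$\omega=\max\Big(\max_{u\in\mathcal U}\frac{\|\Gamma'u\|}{\sqrt n},\ \frac{\|\Gamma'\|}{\sqrt D}\Big).$$

Since $r+\log|\mathcal U|\le n\le D$, (F1) and (F4) give $\|\omega\|_{L^r}\le C$. Condition on $\Gamma'$. It suffices to bound the conditional $L^r$ norm by $C\omega$.

If $j=J$, each $u^T\Gamma^T\Gamma'u$ is a centered Gaussian with variance at most $\omega^2n$. The maximum of their absolute values has $L^r$ norm at most $C\omega\sqrt{n\log m}\le C\omega\sqrt m$, as required.

If $j<J$, put $\tilde u=\Gamma'u/(\omega\sqrt n)$. Both $(\tilde u)_{u\in\mathcal U}$ and $\mathcal U$ are $(D^2/n)$-admissible. Apply Lemma 1 to these families and to $G=\Gamma$, with $t^2=60\log(2D/(\delta n))$. Call the resulting matrix $\tilde H$, and put $H=\tilde H^T\Gamma'$. Then

$$|u^T(\Gamma^T\Gamma'-H)u|=\omega\sqrt n\,|\tilde u^T(\Gamma-\tilde H)u|\le\omega\sqrt n\,(t+1)\le C\omega\tau_j,$$

$$\mathbb E_\Gamma\|H\|\le C\Big(\frac{\delta n}{2D}\Big)^{5/2}\frac D{\sqrt n}\,\omega\sqrt D\le C\omega\beta_j.$$

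So $\mathbb E_\Gamma\Phi_j(\Gamma^T\Gamma')\le C\omega$.

Moreover, $\Phi_j(R)\le\|R\|/\beta_j$. Hence $\Gamma\mapsto\Phi_j(\Gamma^T\Gamma')$ is Lipschitz with constant

$$\frac{\omega\sqrt D}{\beta_j}=\frac{\omega D^{3/2}}{\delta n^2}\le\frac{25\,\omega\log^2m}{\delta\,m^{0.35}}\le\frac\omega{\sqrt r}.$$

Now (F1) proves (20).

*Step 3: one stage.* By (F4), there is $C_2\ge1$ such that each block $B$ satisfies $\|BP\|\le C_2\sqrt D$, except with probability $2e^{-D}$. Condition on the blocks before stage $j$, and suppose that $H=H_{j-1}$ satisfies

$$H=PHP,\qquad\|H\|\le\frac{n_j^2}{C_2^2D}. \tag{21}$$

This holds for $j=1$. It implies $\|Y_j\|\le1$, except with probability $4e^{-D}$.

Write $n=n_j$. Expanding (7b) gives

$$R_j=S_j+S_j'-\frac{S_jH}n-\frac{HS_j'}n-\frac{S_jHS_j'}{n^2}. \tag{22}$$

We have $\|H\|\le n$. By Lemma 2 and (20), each of the first four terms has $\|\Phi_j(\cdot)\|_{L^r}\le2\pi C_1$. Here (5) is applied to $\Phi_j$ and to the seminorms $\Phi_j(\cdot\,H)$ and $\Phi_j(H\,\cdot)$.

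For the last term, apply (5) to $S_j$ and then to $S_j'$, each time conditioning on the other factor. Then apply (6) conditionally on the middle factor. With independent Gaussian matrices $\Gamma_1,\dots,\Gamma_4$, this gives

$$\begin{aligned}\|\Phi_j(S_jHS_j')\|_{L^r}&\le4\pi^2\big\|\Phi_j\big(\Gamma_1^T(\Gamma_2H\Gamma_3^T)\Gamma_4\big)\big\|_{L^r}\\&\le4\pi^2C_1\|H\|\,\big\|\,\|\Gamma_2P\|\,\|\Gamma_3P\|\,\big\|_{L^r}\\&\le CD\|H\|\le Cn^2.\end{aligned}$$

Thus $\|\Phi_j(R_j)\|_{L^r}\le C$. By Markov's inequality, $\Phi_j(R_j)\le C_3$ except with probability $e^{-3r}=m^{-3}$, where $C_3\ge1$ does not depend on $\delta$.

Choose $\delta=1/(9C_2^2C_3)$. For $j<J$ we then have

$$\|H_j\|\le C_3\beta_j\le\frac{n_{j+1}^2}{C_2^2D},$$

so (21) holds at the next stage.

*Step 4: summation.* By (F4) with $z=5\log D$, we have $\|S_*\|_{\mathcal U}\le C\sqrt m$ except with probability $2D^{-3}$. The total failure probability is at most $J(m^{-3}+4e^{-D})+2D^{-3}\le m^{-2}$. Outside the exceptional events, $\|X-I\|\le\frac12$, and (8) gives

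$$\|A^TXA-mI\|_{\mathcal U}\le C\sqrt m+C_3\sum_{j<J}\tau_j.$$

Since $\tau_j^2\le2^{-j}m(\log(2D/m)+j+C)$, this proves (19), and hence the theorem for centered masks.

*Step 5: masks with entries in $\{0,1\}$.* Write $A=\frac12(B+\mathbf 1\mathbf 1^T)$, where $B$ is a sign mask matrix. Realize $B$ as $\Sigma\tilde B$, where $\tilde B$ is a sign mask matrix and $\Sigma=\operatorname{diag}(\sigma)$ has independent random signs, independent of $\tilde B$. Let $\tilde X$ satisfy (19) for $\tilde B$, and put $X=\Sigma\tilde X\Sigma$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $X^{1/2}\mathbf 1$, and put $W=2m^{-1/2}\Pi X^{1/2}$. Then $W\mathbf 1=0$, and

$$m\|WAu\|^2=u^T\tilde B^T\tilde X\tilde Bu-\frac{(\sigma^T\tilde X\tilde Bu)^2}{\mathbf 1^TX\mathbf 1}. \tag{23}$$

The denominator is at least $m/2$. By (19), $\|\tilde X\tilde Bu\|^2\le\frac32u^T\tilde B^T\tilde X\tilde Bu\le Cm$. Hoeffding's inequality in $\sigma$ therefore bounds the last term of (23) by $C\log D$ for all $u\in\mathcal U$, except with probability $2D^{-3}$.

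Since $D\le e^{3m}$, we have $\log D\le C\sqrt{m\log(2D/m)}$, and (9) follows. Finally, a sufficiently small perturbation makes $W$ invertible and preserves (9) with a larger constant. ∎

## APPENDIX D
## PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2:* Let $\mathcal U$ consist of the $2N^2$ vectors $u_{ij}^\pm=(\psi_i\pm\psi_j)/2$. Then $\sum_{u\in\mathcal U}uu^T=N\Psi\Psi^T$, so $\mathcal U$ is $D$-admissible with $D=2N\|\Psi\|^2$. Since $1\le\|\Psi\|^2\le N$, we have $m\le D\le e^{3m}$. Apply Theorem 1 and the identity

$$\langle L\psi_i,L\psi_j\rangle=\|Lu_{ij}^+\|^2-\|Lu_{ij}^-\|^2,$$

with $L=WA$ and with $L=I$. ∎

*Proof of Theorem 3:* Take $\mathcal V$, $T$, $Q$ and $\mathcal U$ as in Algorithm 1. The matrix $\sum_{v\in\mathcal V}vv^T$ has trace $|\mathcal V|\le N^2$. Removing its $k$ largest eigenvalues leaves

$$\Big\|\sum_{u\in\mathcal U}uu^T\Big\|\le N^2/k=:D.$$

Also $|\mathcal U|\le N^2$ and $\dim\operatorname{span}\mathcal U\le N\le D$. So $\mathcal U$ is $D$-admissible, with $m\le D\le e^{2m}$.

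Let $W_0$ be given by Theorem 1, and form $W$ as in Algorithm 1. Then $W$ is invertible and $L=\binom T{W_0AQ}$. For $v\in\mathcal V$,

$$\|Lv\|^2-\|v\|^2=\|W_0AQv\|^2-\|Qv\|^2.$$

Since $\log(2D/m)\le2\log(2N/k)$, this proves (11). The statement about $\varepsilon_\Psi(L)$ follows from $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. ∎

## APPENDIX E
## PROOF OF THEOREM 4

*Proof:* We allow $k=0$, meaning that $T$ is absent. All atoms will lie in the span of the first $5m$ coordinates, so we restrict every map to $\mathbb R^{5m}$. Let $b,\ell\ge1$ be integers such that $q=b\ell$ satisfies $4k\le q\le5m$.

Let $K=\ker A$, so that $\dim K\ge4m$. Let $V$ be spanned by $q$ coordinates chosen uniformly at random, independently of $A$. Write $P_V$ and $P_K$ for the orthogonal projections. The variable $q-\|P_VP_K\|_F^2$ is nonnegative and has mean at most $q/5$. By Markov's inequality and averaging, there is a fixed $V$ for which

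$$\|P_VP_K\|_F^2\ge q/2 \tag{24}$$

with probability at least $3/5$ over $A$.

Split $V$ into $\ell$ coordinate subspaces of dimension $b$. In the unit sphere of each, take a $\frac12$-net with at most $5^b$ points. Let $\Psi$ consist of these nets together with $e_1,\dots,e_{5m}$. It has at most $5m+\ell5^b$ atoms, and $\|\Psi\|^2\le1+5^b$.

Assume (24), and take any $T$ and $W$. Put $L=W\binom TA$, $R=L^TL-I$ and $\varepsilon=\varepsilon_\Psi(L)$. For each net point $z$ and each $i$, we have $|z^TRe_i|\le\varepsilon$. The projection of $Re_i$ onto each of the $\ell$ subspaces therefore has norm at most $2\varepsilon$. Summing over the subspaces and over $i$ gives

$$\|P_VR\|_F^2\le20m\ell\varepsilon^2.$$

On the other hand, $R$ acts as $-I$ on $K'=K\cap\ker T$, which has codimension at most $k$ in $K$. Hence

$$\|P_VR\|_F^2\ge\|P_VP_{K'}\|_F^2\ge q/2-k\ge b\ell/4.$$

Comparing the two bounds yields

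$$\varepsilon^2\ge\frac b{80m}. \tag{25}$$

For part 1, take $b=\lfloor\log_5(N/(8k))\rfloor$ and $\ell=\lceil4k/b\rceil$. Then $1\le b\le m$, $\ell\le4k$ and $4k\le q\le4k+b\le5m$. The dictionary has at most $N/8+N/2$ atoms, and we repeat atoms to obtain exactly $N$. Since $b\ge c\log(2N/k)$, (25) gives (12).

For part 2, take $k=0$, $\ell=1$ and $b=\lfloor\log_5(\Lambda-1)\rfloor$. Then $\|\Psi\|^2\le\Lambda$, the number of atoms lies between $5m$ and $6m$, and $b\ge c\log\Lambda$. So (25) gives (13). ∎

## REFERENCES

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[2] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.*, vol. 55, no. 12, pp. 5695–5702, 2007.

[3] J. M. Duarte-Carvajalino and G. Sapiro, "Learning to sense sparse signals: Simultaneous sensing matrix and sparsifying dictionary optimization," *IEEE Trans. Image Process.*, vol. 18, no. 7, pp. 1395–1408, 2009.

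[4] L. Shi and G. Qu, "An improved reweighted method for optimizing the sensing matrix of compressed sensing," *IEEE Access*, 2024, doi: 10.1109/ACCESS.2024.3386223.

[5] Q. Wang and G. Qu, "Restricted isometry constant improvement based on a singular value decomposition-weighted measurement matrix for compressed sensing," *IET Commun.*, vol. 11, no. 11, pp. 1706–1718, 2017.

[6] Y. Chen and J. Peng, "Improved mutual coherence of some random overcomplete dictionaries for sparse representation," arXiv:1411.1520, 2014.

[7] E. Tsiligianni, L. P. Kondi, and A. K. Katsaggelos, "Preconditioning for underdetermined linear systems with sparse solutions," *IEEE Signal Process. Lett.*, vol. 22, no. 9, pp. 1239–1243, 2015.

[8] P. Sasmal, P. Theeda, P. Jampana, and C. S. Sastry, "Nullspace property for optimality of minimum frame angle under invertible linear operators," *IEEE Signal Process. Lett.*, vol. 28, pp. 1928–1932, 2021.

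[9] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, pp. 189–206, 1984.

[10] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," arXiv:2608.13782, 2026.

[11] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," in *Proc. FOCS*, 2017, pp. 633–638.

[12] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. FOCS*, 2017, pp. 639–650.

[13] J. Błasiok and C. E. Tsourakakis, "ADAGIO: Fast data-aware near-isometric linear embeddings," in *Proc. IEEE ICDM*, 2016.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1548–1566, 2011.

[15] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, no. 2, pp. 679–706, 1985.

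[16] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, pp. 224–234, 2017.

[17] K. G. Larsen and J. Nelson, "The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction," in *Proc. ICALP*, 2016, pp. 82:1–82:11.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986, pp. 167–241.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.
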